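# A Short Analysis of ProbeWalk: Estimating Biharmonic Distance via Visit Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

The biharmonic distance between two nodes of a graph is the Euclidean norm of the potential that a unit current between them creates. Zheng and Zhang showed that their ProbeWalk algorithm estimates its square to relative error $\varepsilon$ in time $O(L^3/\varepsilon^2)$, where $L$ is the walk length and a factor depending on the degrees and the failure probability is suppressed. We give a simpler, self-contained proof for the same algorithm and parameters. We treat a pair of walks as a random vector that estimates the potential. One linear equation then bounds both its bias and its variance relative to the answer, and splitting the sample in two replaces the variance calculation for the $U$-statistic. The argument also shows that the same guarantee can be obtained without probes.

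## 1 INTRODUCTION

Many distances used in network analysis come from the graph Laplacian. If a unit current flows from $s$ to $t$, the resistance distance is the potential drop between these two nodes. The biharmonic distance instead measures the entire potential vector. It was introduced for surfaces by Lipman et al. [10] and has since been used on graphs, for example to rank edges [17].

Liu et al. [11] gave random-walk estimators of the squared distance with absolute error $\varepsilon_{\rm abs}$ and cost $O(L^5/\varepsilon_{\rm abs}^2)$. Zheng and Zhang [18, Theorem 3.8] obtained relative error and cubic dependence on $L$ with ProbeWalk. Their proof is the only one we know of, and the revised version of their paper keeps the same chain of lemmas.

That proof imports three results about graphs: an infinite-series formula for the distance, an absolute truncation bound, and a lower bound on effective resistance. It then fixes a random probe, computes the mean of a $U$-statistic, obtains its variance from the Hoeffding decomposition, and removes the conditioning by the law of total variance.

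We analyze the walks as vectors first and apply the probe last. Our contributions are the following.

- We replace all three imported results by the equation $(I-P)x=D^{-1}b_{st}$ for the potential $x$. Telescoping it bounds the bias, and reading two of its rows bounds the variance.
- We express the $U$-statistic as an average of products over two disjoint halves of the sample. Its second moment then follows from convexity, with no variance decomposition. This proves the theorem of [18] with its original parameters (Theorem 3.5).
- We show that the first step alone gives an estimator with the same guarantee, using neither probes nor $U$-statistics (Proposition 3.6).

The only outside tools in the error analysis are the spectral theorem and standard inequalities.

## 2 PRELIMINARIES

### 2.1 Notations

Let $\mathcal G=(V,E)$ be a simple, connected, undirected, non-bipartite graph on $n$ nodes. Node $v$ has neighbor set $\mathcal N(v)$ and degree $d_v$, and the extreme degrees are $d_{\min}$ and $d_{\max}$. Let $A$ be the adjacency matrix, $D$ the diagonal degree matrix, $\mathcal L=D-A$ the Laplacian, and $P=D^{-1}A$ the transition matrix. If $1=\lambda_1\ge\dots\ge\lambda_n$ are the eigenvalues of $P$, then $\lambda=\max\{|\lambda_2|,|\lambda_n|\}$ lies in $(0,1)$.

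We write $\mathbf 1_v$ for a standard basis vector, $\mathbf 1$ for the all-ones vector, and $H=I-\frac1n\mathbf 1\mathbf 1^\top$ for the orthogonal projection onto $\mathbf 1^\perp$. The norm $\|\cdot\|$ is Euclidean, and logarithms are natural.

As in [18], the graph is in memory and $n$, $d_{\min}$ and $\lambda$ are given. Arithmetic operations, memory accesses, and uniform choices of a neighbor or of an integer in a range of size at most $n$ have unit cost.

### 2.2 Problem Definition

Fix distinct nodes $s,t$, and put $b_{st}=\mathbf 1_s-\mathbf 1_t$ and $c=1/d_s+1/d_t$.

**Definition 2.1** ([17]). Let $x=\mathcal L^\dagger b_{st}$, where $\mathcal L^\dagger$ is the pseudoinverse. The *squared biharmonic distance* is $\beta=\beta(s,t)=\|x\|^2$.

Since $\mathcal G$ is connected and $b_{st}\perp\mathbf 1$, we have $\mathcal Lx=b_{st}$ and $x\perp\mathbf 1$. Equivalently,
$$
(I-P)x=D^{-1}b_{st},\qquad Hx=x. \tag{1}
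$$

**Problem 1.** Given $\varepsilon,\delta\in(0,1)$, output $\widehat\beta$ such that $|\widehat\beta-\beta|\le\varepsilon\beta$ with probability at least $1-\delta$.

### 2.3 Existing Algorithms

*PUSH, STW and SWF* [11]. These methods approximate a truncated power series in $P$. PUSH evaluates it deterministically in time $O(|E|L)$. STW and SWF sample a meeting probability for each pair of walk lengths, which leads to their $L^5$ cost.

*ProbeWalk* [18]. This method sums random signs along the walks. The signs come from the following distribution.

**Definition 2.2** (Paired-Sign Probe [18]). Let $r=1$ for odd $n$, and let $r$ be uniform on $\{0,2\}$ for even $n$. To form $z\in\{0,\pm1\}^n$, set $r$ uniformly chosen coordinates to zero and take a uniform perfect matching $M$ of the others. The two ends of each $e\in M$ receive the values $\sigma_e$ and $-\sigma_e$, where the $\sigma_e$ are independent fair signs.

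The parameters of the algorithm are
$$
L=\left\lceil\frac{\log\frac{96n}{\varepsilon(1-\lambda)^2c^2}}{\log(1/\lambda)}\right\rceil,\quad
R=\left\lceil\frac{128(L+1)^2}{d_{\min}^2(1-\varepsilon/2)c^2}\right\rceil,\quad
B=\left\lceil\frac{448}{\varepsilon^2}\right\rceil,\quad
G=\left\lceil8\log\frac1\delta\right\rceil. \tag{2}
$$
Since $c\le2/d_{\min}\le2$, we have $L\ge1$ and $R\ge32$.

> **Algorithm 1: ProbeWalk.** A *trial* consists of three steps.
>
> 1. Draw a Paired-Sign Probe $z$.
> 2. For $p=1,\dots,R$, run fresh independent simple random walks $X_0=s,\dots,X_L$ and $\widetilde X_0=t,\dots,\widetilde X_L$, and set
> $$U_p=\sum_{i=0}^L\Big(\frac{z_{X_i}}{d_{X_i}}-\frac{z_{\widetilde X_i}}{d_{\widetilde X_i}}\Big).$$
> 3. Compute
> $$Q=\frac{\sum_{p\ne q}U_pU_q}{R(R-1)}=\frac{(\sum_pU_p)^2-\sum_pU_p^2}{R(R-1)}.$$
>
> Run $G$ blocks of $B$ trials, all independent. Return the median of the $G$ block averages of $Q$.

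## 3 THE ANALYSIS OF PROBEWALK

We first show that the walks estimate the vector $x$. We then show that one trial estimates the squared norm of their mean with constant relative variance.

### 3.1 Exact Formula for the Truncation Error

For one pair of walks, define the *visit vector* $y$, its centered version $w$, and the mean $\mu$ by
$$
y=\sum_{i=0}^LD^{-1}\big(\mathbf 1_{X_i}-\mathbf 1_{\widetilde X_i}\big),\qquad w=Hy,\qquad \mu=\mathbb E[w].
$$

**Lemma 3.1** (Bias). *We have $\mu=x-HP^{L+1}x$. Moreover,*
$$
\|\mu-x\|\le\frac{\varepsilon}{10}\|x\|\qquad\text{and}\qquad \big|\|\mu\|^2-\beta\big|\le\frac\varepsilon4\beta .
$$

*Proof.* After $i$ steps, a walk from $a$ has distribution $(AD^{-1})^i\mathbf 1_a$. Also $D^{-1}(AD^{-1})^i=P^iD^{-1}$. Hence, by (1),
$$
\mu=H\sum_{i=0}^LP^iD^{-1}b_{st}=H\sum_{i=0}^LP^i(I-P)x=x-HP^{L+1}x .
$$

Since $DP=A$ is symmetric, $P$ is self-adjoint for the inner product $u^\top Dv$, whose norm we denote by $\|\cdot\|_D$. Let $x'$ be the component of $x$ orthogonal to $\mathbf 1$ in this inner product. The matrix $HP^{L+1}$ annihilates $\mathbf 1$, so
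$$
\|\mu-x\|=\|HP^{L+1}x'\|
\le\frac{\|P^{L+1}x'\|_D}{\sqrt{d_{\min}}}
\le\frac{\lambda^{L+1}\|x\|_D}{\sqrt{d_{\min}}}
\le\sqrt{\frac{d_{\max}}{d_{\min}}}\,\lambda^{L+1}\|x\|. \tag{3}
$$
By (2) and $c\le2$, we have $\lambda^L\le\varepsilon/(24n)$. As $d_{\max}\le n$, the first inequality follows. For the second,
$$
\big|\|\mu\|^2-\|x\|^2\big|\le\|\mu-x\|\,(\|\mu\|+\|x\|)\le0.21\,\varepsilon\beta. \qquad\square
$$

### 3.2 Random-Walk Based Estimator

Equation (1) also controls the sampling error.

**Lemma 3.2** (Sampling error). *The average $\bar w$ of $k$ independent copies of $w$ satisfies*
$$\mathbb E\|\bar w-\mu\|^2\le \frac{R\beta}{4k}.$$

*Proof.* For $a\in\{s,t\}$, row $a$ of (1) gives
$$
\frac1{d_a}=\Big|\frac1{d_a}\sum_{v\in\mathcal N(a)}(x_a-x_v)\Big|\le\max_{v\ne a}|x_a-x_v|\le\sqrt2\,\|x\| .
$$
Thus $c^2\le8\beta$. The vector $y$ is a sum of $2(L+1)$ vectors of norm at most $1/d_{\min}$, so by (2),
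$$
\|w\|^2\le\|y\|^2\le\frac{4(L+1)^2}{d_{\min}^2}\le\frac{Rc^2}{32}\le\frac{R\beta}4 .
$$
Independence gives $\mathbb E\|\bar w-\mu\|^2=(\mathbb E\|w\|^2-\|\mu\|^2)/k$, and the claim follows. $\square$

The probe serves only to estimate inner products.

**Lemma 3.3** (Probe). *For fixed vectors $u,v\perp\mathbf 1$, the product $Z=(z^\top u)(z^\top v)$ satisfies*
$$\mathbb E[Z]=u^\top v,\qquad \mathbb E[Z^2]\le12\|u\|^2\|v\|^2.$$

*Proof.* The law of $z$ is invariant under permutations of the coordinates. So the diagonal entries of $\mathbb E[zz^\top]$ all equal $(n-\mathbb E[r])/n=1-1/n$, and its off-diagonal entries are equal to one another. Its rows sum to zero because $z\perp\mathbf 1$. Therefore $\mathbb E[zz^\top]=H$, which gives the mean.

For independent fair signs and real coefficients $a_e$,
$$\mathbb E\Big(\sum_e a_e\sigma_e\Big)^4=\sum_ea_e^4+3\sum_{e\ne f}a_e^2a_f^2\le3\Big(\sum_ea_e^2\Big)^2 .$$
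As in [18], condition on $M$. Then $z^\top u$ is such a sum, with $\sum_ea_e^2=\sum_{\{i,j\}\in M}(u_i-u_j)^2\le2\|u\|^2$. Hence $\mathbb E(z^\top u)^4\le12\|u\|^4$, and likewise for $v$. Cauchy–Schwarz gives the bound on $\mathbb E[Z^2]$. $\square$

We now combine the three lemmas by splitting the sample.

**Lemma 3.4** (One trial). *We have $\mathbb E[Q]=\|\mu\|^2$ and $\mathbb E[Q^2]\le48\beta^2$.*

*Proof.* Let $w_1,\dots,w_R$ be the centered visit vectors of the trial. Since $z\perp\mathbf 1$, we have $U_p=z^\top w_p$. Put $k=\lfloor R/2\rfloor\ge R/3$. For disjoint $k$-element sets $S,T\subseteq\{1,\dots,R\}$, let $u$ and $v$ be the averages of the $w_p$ over $S$ and over $T$, and set
$$
Z_{S,T}=(z^\top u)(z^\top v)=\frac1{k^2}\sum_{p\in S,\;q\in T}U_pU_q .
$$
Averaging over all $(S,T)$ gives every ordered pair $p\ne q$ the same weight, and the weights sum to one. So $Q$ is the average of the identically distributed variables $Z_{S,T}$. By linearity and convexity, $\mathbb E[Q]=\mathbb E[Z_{S,T}]$ and $\mathbb E[Q^2]\le\mathbb E[Z_{S,T}^2]$ for any fixed $(S,T)$.

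The vectors $z,u,v$ are independent, so Lemma 3.3 gives
$$
\mathbb E[Q]=\mathbb E[u^\top v]=\|\mu\|^2,\qquad \mathbb E[Q^2]\le12\,\mathbb E\|u\|^2\;\mathbb E\|v\|^2 .
$$
Finally, Lemmas 3.1 and 3.2 give
$$
\mathbb E\|v\|^2=\mathbb E\|u\|^2=\|\mu\|^2+\mathbb E\|u-\mu\|^2\le\tfrac54\beta+\tfrac34\beta=2\beta.\qquad\square
$$

### 3.3 Algorithm Implementation and Guarantee

The time bound requires constant-time access to the entries of $z$. Zheng and Zhang analyze the distribution of Definition 2.2 and implement it pseudorandomly. We make no claim about that generator, and instead sample the distribution exactly.

Given $r$, permutation invariance makes $z$ a uniformly random arrangement of $r$ zeros and $(n-r)/2$ copies of each sign. Keep these symbols in an urn, represented by three counters. When a node is first visited in a trial, draw its symbol without replacement and store it in a table. The walks do not depend on $z$, so the revealed entries have exactly the required joint law.

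A lazily initialized array of length $n$ supports lookup, insertion and reset in constant time [1, Exercise 2.12]. Alternatively, a hash table gives the same total time in expectation and uses $O(\min\{n,RL\})$ space.

We can now state the main theorem. The two remaining proofs are in Appendix A.

**Theorem 3.5** (Zheng and Zhang [18, Theorem 3.8]). *For all $\varepsilon,\delta\in(0,1)$, ProbeWalk with the parameters (2) returns $\widehat\beta$ satisfying*
$$|\widehat\beta-\beta(s,t)|\le\varepsilon\,\beta(s,t)$$
*with probability at least $1-\delta$. Its running time is*
$$
O\!\left(\frac{L^3}{\varepsilon^2}\cdot\frac{\lceil\log(1/\delta)\rceil}{(1/d_s+1/d_t)^2\,d_{\min}^2}\right). \tag{4}
$$

The second factor in (4) is the one that [18, Appendix B.2] explicitly suppresses when writing $O(L^3/\varepsilon^2)$.

If one is free to change the algorithm, Lemmas 3.1 and 3.2 already suffice.

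**Proposition 3.6** (Estimation without probes). *Let $\bar y$ be the average of $N=\lceil12R/\varepsilon^2\rceil$ independent visit vectors. The median of $G$ independent copies of*
$$\|\bar y\|^2-\tfrac1n(\mathbf 1^\top\bar y)^2$$
*solves Problem 1 within the time bound (4).*

The error analysis uses the value of $L$ only to make the right side of (3) at most $\varepsilon\|x\|/10$. Both results therefore also hold with the length
$$
L'=\left\lceil\frac{\log\big(10\sqrt{d_{\max}/d_{\min}}\,/\varepsilon\big)}{\log(1/\lambda)}\right\rceil\le L,
$$
with $R$ computed from $L'$. This length has no explicit dependence on $n$.

## 4 Related Work

The closest work is [18]. The algorithm, its parameters and Theorem 3.5 are due to Zheng and Zhang. So are the facts $\mathbb E[zz^\top]=H$ and $\beta\ge c^2/8$, which we prove differently. We keep three of their steps: the pathwise bound on a walk sum (here for vectors), the fourth-moment estimate given the matching, and the median-of-means argument [13]. The centered truncated series comes from Liu et al. [11]. Other recent methods for biharmonic distance use a separator-based index [14], or absorbing walks and spanning trees around a pivot [12].

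Solving linear systems by random walks goes back to von Neumann and Ulam [8]. Andoni, Krauthgamer and Pogrow [4] estimate one coordinate of a Laplacian solution at a cost essentially cubic in the walk length, and they measure the error against the maximum norm of the solution. Lemmas 3.1 and 3.2 adopt that viewpoint for the whole vector in the Euclidean norm. The telescoping identity is the usual error formula for the Jacobi iteration [15].

Lemma 3.3 is a sum-zero version of the sign sketches for norms and inner products [2, 3]. Higher moments for sum-zero signs are treated by Spektor [16]. Bounding a $U$-statistic by averaging simpler statistics and applying convexity is an idea of Hoeffding [9, Section 5], and splitting into independent halves is standard in decoupling [7]. Proposition 3.6 is related to collision estimators of the Euclidean distance between distributions [5]. Our contribution is the short proof assembled from these classical devices.

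## 5 Conclusion

We have reproved the guarantee for ProbeWalk by regarding its walks as samples of the potential vector. The equation defining the potential gives relative bounds on bias and variance, and a split of the sample carries them through the probe. The same bounds justify a smaller truncation length and an estimator without probes. We have not compared the two estimators experimentally, and leave this for future work.

## A PROOFS

Both proofs end with the usual median step. Suppose each of $G$ independent estimates misses the interval $[(1-\varepsilon)\beta,(1+\varepsilon)\beta]$ with probability at most $1/4$. Their median can miss it only if at least half of them do. By Hoeffding's inequality [9], a sum of $G$ independent indicators exceeds its mean by $aG$ or more with probability at most $e^{-2a^2G}$. Taking $a=1/4$, the median misses with probability at most $e^{-G/8}\le\delta$. It can be computed in time $O(G)$ [6].

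### A.1 Proof of Theorem 3.5

Let $\bar Q$ be one block average. By Lemma 3.1, Lemma 3.4 and Chebyshev's inequality,
$$
\Pr\big(|\bar Q-\beta|>\varepsilon\beta\big)
\le\Pr\Big(\big|\bar Q-\|\mu\|^2\big|>\tfrac34\varepsilon\beta\Big)
\le\frac{48\cdot16}{9B\varepsilon^2}\le\frac4{21}<\frac14 .
$$
The median step gives the accuracy claim.

The algorithm takes $2GBRL$ walk steps, each of constant cost by Section 3.3, and $O(GBR)$ further operations. By (2), we have $G=O(\lceil\log(1/\delta)\rceil)$, $B=O(\varepsilon^{-2})$ and $R=O(L^2/(c^2d_{\min}^2))$. This gives (4). $\square$

### A.2 Proof of Proposition 3.6

Each estimate equals $\|\bar w\|^2$, where $\bar w=H\bar y$. Lemma 3.2 gives $\mathbb E\|\bar w-\mu\|^2\le\varepsilon^2\beta/48$, so by Markov's inequality,
$$
\Pr\big(\|\bar w-\mu\|>0.3\,\varepsilon\|x\|\big)\le\frac1{48\cdot0.09}<\frac14 .
$$
Outside this event, Lemma 3.1 gives $\|\bar w-x\|\le0.4\,\varepsilon\|x\|$. Hence $\big|\|\bar w\|^2-\beta\big|\le0.4\cdot2.4\,\varepsilon\beta<\varepsilon\beta$, and the median step applies.

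To compute an estimate, accumulate $\bar y$ in the table of Section 3.3, keep a list of the visited nodes, and evaluate both sums over that list. The total time is $O(GNL)$, which is within (4). $\square$
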